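# When Does Normalization Hurt? Exact Worst-Case Rates for Step-Normalized Adam and AdaGrad under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Fang, Demmel and Lavaei (2026) showed that stochastically preconditioned SGD with momentum and step normalization attains the optimal rate $T^{-\frac{p-1}{3p-2}}$ when the noise has a finite $p$-th moment and the preconditioner has a bounded condition number. We determine how much of this guarantee survives for the actual preconditioners of Adam and AdaGrad, with a fixed stabilizer $\epsilon>0$. For Adam with the usual ordering $\beta_1\le\beta_2$, the best dimension-free rate over all tunings is $\Theta\big(T^{-\frac{5p-6}{4(3p-2)}}\big)$, and no tuning converges in the worst case when $p\le 6/5$. For AdaGrad in dimension $d\ge4$, the best rate is $\widetilde\Theta\big(\min\{1,d^{1/4}T^{-\frac{5p^2-10p+4}{4p(3p-2)}}\}\big)$. In particular, for $4/3<p\le1+1/\sqrt5$, plain AdaGrad converges and its normalized version does not. The lower bounds also hold for Shampoo. To cover every tuning, we show that normalization and an anisotropic preconditioner can drive momentum steadily uphill while the gradients are exact.

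## 1. Introduction

We study the minimization of a smooth nonconvex function $f:\mathbb R^d\to\mathbb R$ from stochastic gradients $g_k$ whose noise has a bounded $p$-th moment, $p\in(1,2]$. After $T$ samples, the optimal expected gradient norm has order $T^{-\frac{p-1}{3p-2}}$, and normalized SGD with momentum attains it (Zhang et al., 2020; Liu & Zhou, 2025).

Fang, Demmel and Lavaei (2026), cited below as FDL, extend this upper bound to the update
$$x_{k+1}=x_k-\eta\frac{D_km_k}{\|D_km_k\|},\qquad m_k=\theta m_{k-1}+(1-\theta)g_k,\tag{1}$$
where $D_k$ is a random positive definite matrix. They name Adam, AdaGrad and Shampoo as instances, and offer the result as an explanation for optimizers such as LAMB.

Their bound carries a factor $\sqrt{\kappa_D}$, where $\kappa_D$ is a deterministic bound on the condition number of $D_k$. For the named methods, $D_k$ is built from the heavy-tailed samples, so $\kappa_D$ grows with $T$. One might hope that an analysis using the structure of $D_k$ would remove this growth, or even improve on normalized SGD (compare FDL, Remark 4.7). We show that a polynomial loss is unavoidable, and we find its exponent.

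Our contributions are the following.

1. **Adam.** When the second-moment memory is at least as long as the momentum memory, the best exponent is $\frac{5p-6}{4(3p-2)}$. It is optimal at $p=2$ and suboptimal for every $p<2$. With this ordering, the optimal rate is restored exactly when the stabilizer grows at least as fast as $T^{\frac{2-p}{3p-2}}$.
2. **AdaGrad.** The best exponent is $\frac{5p^2-10p+4}{4p(3p-2)}$. It is strictly below the exponent $\frac{3p-4}{4p}$ known without normalization. The convergence threshold is $p=1+1/\sqrt5$.
3. **A bound for each tuning.** Both results follow from one lower bound that is explicit in all hyperparameters. It identifies the condition number that these methods actually pay.

### 1.1 Related work

**Normalization.** Momentum was combined with normalization by Cutkosky and Mehta (2020). Hübler et al. (2025) and Liu and Zhou (2025) treat heavy tails with $D_k=I$. You et al. (2020) prove upper bounds for LAMB with bounded gradients and large batches. Like their proof, our AdaGrad upper bound controls the length of the preconditioned direction.

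**Adaptive methods without normalization.** Liu (2026) proves the rate $\widetilde{\mathcal O}(T^{-\frac{3p-4}{4p}})$ for AdaGrad. Kim (2026) shows that a long second-moment memory can slow Adam. Kim and Fan (2026) show that large coordinatewise stabilizers give Adam the optimal rate. Their stabilizer scale is the one that we prove necessary for (1).

The closest work is Jin et al. (2026). They find sharp rates for unnormalized Adam with fixed $\beta_1$ and $\beta_2=1-1/T$. Their threshold is also $6/5$, but their exponents differ from ours. Their scalar instances use noise to push the iterate uphill and then use symmetric shocks to hold it on a slope. Our instances share this two-stage plan. The competition between coordinates in Lemma 5.1 and the climb in Lemma 5.3 are specific to normalization.

**Tools.** Noise with a rare compensating value is a standard source of counterexamples (Reddi et al., 2018). Drori and Shamir (2020) use smooth interpolation to turn a prescribed trajectory into an objective that is bounded below, and we do the same.

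**Notation.** The norm $\|\cdot\|$ is Euclidean, $a_+=\max\{a,0\}$, and $q=p/(p-1)$. Squares and square roots of vectors are entrywise. Positive constants $c,C$ may depend on $p,\Delta,L,\sigma$, and on $\epsilon$ or $\Lambda$ in statements that fix them. They never depend on $T,d,\eta,\theta,\beta$.

## 2. Step-Normalized Adaptive Methods

Fix $\eta>0$, $\theta\in[0,1)$, $\beta\in[0,1]$ and $\lambda>0$. Define the two memory lengths
$$N=\min\Big\{T,\frac1{1-\theta}\Big\},\qquad n=\min\Big\{T,\frac1{1-\beta}\Big\}.$$
We run (1) with
$$v_k=\beta v_{k-1}+g_k^2/n,\qquad D_k=\operatorname{diag}(v_k+\lambda^2)^{-1/2}.\tag{2}$$
We set $v_0=0$ and, as in FDL, $m_0=g_1$. If $m_k=0$, the iterate does not move. Our lower bounds hold unchanged for $m_0=0$.

**Adam** (Kingma & Ba, 2015), as written in FDL, is the case $\beta_1=\theta$, $\beta_2=\beta\le1-1/T$ and $\lambda=\sqrt\epsilon$. RMSProp uses the same preconditioner.

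**AdaGrad** (Duchi et al., 2011) is the case $\beta=1$ and $\lambda=\sqrt{\epsilon/T}$, because (1) is invariant under rescaling of $D_k$.

**Shampoo** (Gupta et al., 2018), with $\epsilon I$ added to both factors, reduces to one of these two cases when all gradient matrices are diagonal. Every lower bound below therefore applies to it on $d\times d$ matrices, with Frobenius normalization.

## 3. Takeaway: Coordinates Compete for One Step

This section gives intuition only. Over $n$ steps, the noise can contain a shock of size $n^{1/p}$. Such shocks keep a coordinate of $\sqrt{v_k}$ at the level
$$V=n^{\frac1p-\frac12}\ge1 .$$

**A quiet coordinate takes the step.** Consider a noisy coordinate with slope $\gamma$ and a noiseless coordinate with a much smaller slope $b$. The preconditioner favors the second by a factor $\kappa\approx(V+\lambda)/(b+\lambda)$. The step has fixed length, so the first coordinate moves only about $\eta\gamma/(b\kappa)$ per iteration. For $\gamma=b\sqrt\kappa$, each coordinate lowers $f$ by about $\eta Tb$ during the run. A height of $\eta Tb$ therefore sustains a gradient of size $b\sqrt\kappa$.

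**The iterate can gain that height.** The analysis of normalized SGD has three error terms, which come from the initial gap, the noise, and the lag of the momentum:
$$A_0=\frac1{\eta T}+N^{-1/q},\qquad A=A_0+\eta N .$$
We show that each term corresponds to height that the iterate can really have. So $b$ can be of order $A$, whatever the tuning.

## 4. Normalization Slows Convergence

Fix $\Delta,L,\sigma>0$ and $p\in(1,2]$.

**Assumption 4.1.** $f(x_1)-\inf f\le\Delta$.

**Assumption 4.2 ($L$-smoothness).** The gradient $\nabla f$ is $L$-Lipschitz.

**Assumption 4.3 (bounded $p$-th moment).** Let $\mathcal F_{k-1}$ be the history before step $k$. The noise $\xi_k=g_k-\nabla f(x_k)$ satisfies $\mathbb E[\xi_k\mid\mathcal F_{k-1}]=0$ and $\mathbb E[\|\xi_k\|^p\mid\mathcal F_{k-1}]\le\sigma^p$.

These are the first three assumptions of FDL, with the noise condition in the martingale form that their proof uses. We assume nothing about the condition number. Put
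$$\mathcal E_d=\sup\ \frac1T\sum_{k=1}^T\mathbb E\|\nabla f(x_k)\|,\qquad\mathcal E_\infty=\sup_d\mathcal E_d ,$$
where the first supremum is over all objectives and noise on $\mathbb R^d$ that satisfy the assumptions. The results of this section are proved in Appendix B.

### 4.1 When the preconditioner is Adam's

**Theorem 4.4.** For step-normalized Adam with fixed $\epsilon>0$,
$$\inf_{\eta>0,\ 0\le\theta\le\beta\le1-1/T}\mathcal E_\infty=\Theta\Big(T^{-\frac{(5p-6)_+}{4(3p-2)}}\Big).$$
If $\epsilon$ may depend on $T$, this infimum is $\mathcal O(T^{-\frac{p-1}{3p-2}})$ if and only if $\epsilon=\Omega(T^{\frac{2-p}{3p-2}})$.

**Remark 4.5.** For $\beta=1-1/T$, four dimensions suffice. Theorem 4.8(b) gives, for all $\eta$ and all $\theta\le\beta$,
$$\mathcal E_4\ge c\min\Big\{1,\ T^{-\frac{7p^2-12p+4}{4p(3p-2)}}\Big\}.$$
Jin et al. (2026) study unnormalized Adam with this $\beta$, in fixed dimension, stabilized by a fixed $v_0>0$. Their bounds give the exponent $\min\{\frac{5p-6}{4p},\frac{p-1}{2p}\}$ for the gradient norm, up to logarithms. This is strictly larger for every $p\in(6/5,2)$.

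### 4.2 When the preconditioner is AdaGrad's

**Theorem 4.6.** For step-normalized AdaGrad with fixed $\epsilon>0$, all $d\ge4$ and all $T\ge3$,
$$c\,r_{d,T}\le\inf_{\eta>0,\ 0\le\theta<1}\mathcal E_d\le C\,r_{d,T}\sqrt{\log T},\qquad r_{d,T}=\min\Big\{1,\ d^{1/4}\,T^{-\frac{5p^2-10p+4}{4p(3p-2)}}\Big\}.$$

**Remark 4.7.** The exponent is positive exactly when $p>1+1/\sqrt5\approx1.447$. It falls short of Liu's (2026) exponent for plain AdaGrad by $\frac{(p-1)^2}{p(3p-2)}$. Thus, for $4/3<p\le1+1/\sqrt5$, normalization destroys a convergence guarantee, and no choice of momentum recovers it.

### 4.3 The effective condition number

Both theorems follow from bounds for individual tunings. For $a>0$, let
$$\mathcal R_d(a)=\min\bigg\{1,\ a\sqrt{\frac{V+\lambda}{\lambda+a/\sqrt d}}\bigg\}.$$
The fraction under the root takes the place of $\kappa_D$.

**Theorem 4.8 (lower bound).** The following hold for every $T\ge1$.

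(a) If $d\ge3$, then $\mathcal E_d\ge c\,\mathcal R_d(A_0)$ for all $\eta,\theta,\beta,\lambda$.

(b) Fix $\Lambda>0$. If $\theta\le\beta$, $\lambda\le\Lambda V$ and $d\ge4T/n$, then $\mathcal E_d\ge c\,\mathcal R_d(A)$.

**Theorem 4.9 (upper bound).** Let $T\ge3$ and $1/T\le\eta\le1-\theta$. Put $B=\eta TA$.

(a) If $\beta\le\theta$, then for every $\lambda>0$,
$$\mathcal E_\infty\le CA\sqrt{1+(V+\sqrt B)/\lambda}.$$

(b) For AdaGrad with fixed $\epsilon$,
$$\mathcal E_d\le Cd^{1/4}\sqrt{A(V+\sqrt B)\log T}.$$

**Remark 4.10.** Both tunings proposed in FDL have $A=\Theta(A_0)$ and $\sqrt B=\mathcal O(V)$ for the two methods below. Theorems 4.8(a) and 4.9 therefore give their exact exponents in every fixed dimension $d\ge3$. A nonpositive entry means that the worst-case error does not tend to zero.

| Tuning | Bounded $\kappa_D$ (FDL) | Adam, $\beta=\theta$ | AdaGrad |
|---|---|---|---|
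| Known parameters | $\frac{p-1}{3p-2}$ | $\frac{5p-6}{4(3p-2)}$ | $\frac{5p^2-10p+4}{4p(3p-2)}$ |
| $\eta=T^{-3/4},\ \theta=1-T^{-1/2}$ | $\frac{p-1}{2p}$ | $\frac{5p-6}{8p}$ | $\frac{2p-3}{4p}$ |

## 5. What Goes Wrong for Normalization?

This section states the ingredients of Theorem 4.8. Their proofs are in Appendix A.

Assume $T\ge100$ and $R:=\eta T\ge100$. Let $C_0$ be a large constant that depends only on $p$. A function is *admissible* if it is $C_0$-smooth and vanishes at the origin together with its gradient. It need not be bounded below. Noise is *admissible* if it satisfies Assumption 4.3 with $\sigma=C_0$.

The iterate is *at rest* when its momentum and its gradient both vanish. Runs in this section start at the origin with $m=v=0$.

### 5.1 Descending slowly

**Lemma 5.1.** Fix $c_1>0$. Let $d'\ge1$ and $\max\{1/R,\,c_1N^{-1/q}\}\le b\le1$. There are an admissible $\Phi$ on $\mathbb R^{d'+1}$ and independent, symmetric, admissible noise with the following properties.

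- The first $\lfloor T/2\rfloor$ iterates satisfy $\Phi\ge-4bR$ and $\|\nabla\Phi\|\le62$.
- With probability at least $1/120$, at least $T/5$ of them satisfy $\|\nabla\Phi\|\ge c\,\mathcal R_{d'}(b)$.

Here $c$ depends only on $p$ and $c_1$.

For the known-parameter tuning of FDL, one can take $b=1/R$. The initial gap then supplies the height, and the slowdown occurs with independent symmetric noise.

### 5.2 Climbing

A *climb of height $H$* consists of an admissible function $h$ and admissible noise for which the following event has probability at least $c$. At a stopping time at most $0.45T$, the iterate is at rest at a point where $h\ge H$. Until then, it satisfies $h\ge-1$ and $\|\nabla h\|\le1$.

**Lemma 5.2 (climbing on noise).** There is a climb of height $RN^{-1/q}/20$ in dimension one.

A long momentum memory suppresses this climb. The next lemma shows that it enables another one.

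**Lemma 5.3 (climbing on lag).** For each $\Lambda>0$ there is $C_\Lambda$ with the following property. Suppose that $\theta\le\beta$, $\lambda\le\Lambda V$, $\eta\le10^{-6}$ and $\min\{1,\eta N\}\ge C_\Lambda N^{-1/q}$. Then there is a climb of height $cR\min\{1,\eta N\}$ in dimension at most $2T/n$.

In this construction, one shock makes the preconditioner anisotropic. For the next $\Theta(n)$ steps the gradients are exact. The damped coordinate alternates between downhill and uphill stretches. On each downhill stretch, a very small force on the other coordinate takes away part of the step. The damped coordinate thus collects momentum while moving slowly and spends it while moving at full speed, so it gains height.

### 5.3 Making the objective bounded below

**Lemma 5.4.** Let $S\subset\mathbb R^d$ be nonempty. Suppose that $h:S\to\mathbb R$ and $G:S\to\mathbb R^d$ satisfy, for all $x,y\in S$,
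$$\|G(x)-G(y)\|\le M\|x-y\|,\qquad|h(y)-h(x)-\langle G(x),y-x\rangle|\le M\|x-y\|^2 .$$
Then there is a $5M$-smooth function $f$ with $f=h$ and $\nabla f=G$ on $S$, and
$$\inf f\ge\inf_S\Big(h-\frac{\|G\|^2}{10M}\Big).$$

This follows from the extension formula of Azagra, Le Gruyer and Mudarra (2018). It allows us to control the objective only along the successful runs.

## 6. Discussion

### 6.1 Consequences for tuning

Our results do not contradict the theorems of FDL, which are conditional on $\kappa_D$. They show that this condition cannot be treated as a constant for AdaGrad or for Adam with a long memory.

Theorem 4.9(a) gives two remedies for Adam. One is to let $\epsilon$ grow as in Theorem 4.4. The other is to keep $\beta$ fixed while $\theta\to1$, which reverses the usual ordering. Then $V=\mathcal O(1)$, and the known-parameter tuning of FDL attains the optimal rate with no condition-number assumption.

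### 6.2 Limitations and future work

The hyperparameters are constant during a run, and there is no bias correction. The hard instances depend on $T$ and on the tuning, and the climbs use history-dependent noise. The AdaGrad bounds differ by a factor $\sqrt{\log T}$.

For Adam with $n\ll T$ and $\eta N\gg A_0$, our instance has growing dimension. We do not know whether the first claim of Theorem 4.4 also holds in a fixed dimension.

## 7. Conclusion

Under step normalization, a quiet coordinate can absorb the step that a noisy coordinate needs, and heavy tails strengthen this effect. Under the best tuning, the resulting exponents are $\frac{5p-6}{4(3p-2)}$ for Adam with $\beta_1\le\beta_2$ and $\frac{5p^2-10p+4}{4p(3p-2)}$ for AdaGrad.

## Appendix A. Proofs for Section 5

We use the elementary bounds
$$\theta^i\ge1-\frac iN,\qquad\beta^i\ge1-\frac in,\qquad\sum_{i<T}\theta^i\le N,\qquad\sum_{i<T}\beta^i\le n .$$
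We also use the von Bahr–Esseen inequality for martingale differences $Y_j$ in Euclidean space (Pinelis, 2022; FDL, Lemma 4.10):
$$\mathbb E\Big\|\sum_jY_j\Big\|^p\le2\sum_j\mathbb E\|Y_j\|^p.\tag{3}$$

Define the *impulse* $I_t=-m_t/(1-\theta)$. It satisfies $I_t=\theta I_{t-1}-g_t$, and step $t$ has the direction of $D_tI_t$. In the climbs, the noise is set to zero once the climb has succeeded or failed.

### A.1 Proof of Lemma 5.1

**The function.** Let $y$ be the sum of the first $d'$ coordinates divided by $\sqrt{d'}$, and let $z$ be the last coordinate. Put
$$\kappa=\frac{V+\lambda}{\lambda+b/\sqrt{d'}}\ge1,\qquad r=\min\{1,b\sqrt\kappa\}\ge b,\qquad\gamma=\frac r{C_1},\qquad Z=\frac{bR}\gamma ,$$
where $C_1\ge2$ is chosen below. Note that $r=\mathcal R_{d'}(b)$. Define
$$\Phi=-\psi(y)-\chi(y)\phi(z)$$
with the following components.

- $\psi(0)=0$ and $\psi'(y)=\min\{b,y_+\}$.
- $\phi(-\infty)=0$ and $\phi'(z)=(\gamma-(|z|-Z)_+)_+$. Thus $0\le\phi\le2\gamma Z+\gamma^2\le3bR$.
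- $\chi=0$ for $y\le R/10$ and $\chi=1$ for $y\ge R/5$. In between, $\chi'$ is the symmetric tent of height $20/R$.

Then $\Phi$ is admissible, $\Phi\ge-4bR$ for $y\le R$, and
$$\min\{b,y_+\}\le-\partial_y\Phi\le61b,\qquad|\partial_z\Phi|\le\gamma\le\tfrac12 .$$

**The noise.** At $t=1$, the noise is $\pm b$ in the $y$ direction, with equal probabilities. We condition on the value $-b$. For $t>T/20$, the noise acts on $z$. It equals $\pm n^{1/p}$ with probability $\rho/2$ each and is zero otherwise, where $\rho=\min\{1,2q/n\}$. We call its nonzero values *shocks*. All draws are independent, and there is no other noise. The $p$-th moments are at most $2q$.

**The $y$ direction.** The first $d'$ coordinates stay equal, and $I_{t,y}>0$ for all $t$. During the steps $t\le T/20$, only $y$ moves, at speed $\eta$. Since $b/\eta\le T/100$, we have $y_t\ge b$ for $t\ge T/100+1$.

Hence, for $t>T/20$, at least the last $T/40$ gradients satisfy $g_y\le-b$. This gives
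$$I_{t,y}\ge b\sum_{0\le i<N/40}\theta^i\ge\frac{bN}{50}.$$
Each of the first $d'$ entries of $v_t$ is at most $(61b)^2/d'$. Therefore
$$(D_tI_t)_y\ge\frac{c\,bN}{\lambda+b/\sqrt{d'}}\qquad(t>T/20).\tag{4}$$

**The $z$ direction.** By (3) and $c_1N^{-1/q}\le b\le r$,
$$\|I_{t,z}\|_{L^p}\le\gamma N+CN^{1/p}\le CrN.\tag{5}$$
Let $\tau_t\in\{0,1,\dots\}$ be the age of the latest shock, with $\tau_t=\infty$ if there has been none. At a shock, $|g_z|\ge n^{1/p}/2$. So, when $\tau_t<\infty$,
$$\sqrt{v_{t,z}+\lambda^2}\ge\beta^{\tau_t/2}(V+\lambda)/3.\tag{6}$$
If $\rho<1$, Bernoulli's inequality gives $\beta^{q/2}\ge1-\rho/4$, and therefore
$$\mathbb E\big[\beta^{-q\tau_t/2};\,\tau_t<\infty\big]\le\rho\sum_{j\ge0}\Big(\frac{1-\rho}{1-\rho/4}\Big)^j\le\frac43.\tag{7}$$
If $\rho=1$, then $\tau_t=0$ for $t>T/20$, and the same bound holds.

**The distance travelled by $z$.** Let $E$ be the event that a shock occurs in $(T/20,T/10]$. Since $\rho\ge1/T$, we have $\mathbb P(E)\ge1-e^{-1/25}\ge1/30$. On $E$, the coordinate $z$ does not move before the first shock, because $\chi(y_t)=0$ until then.

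Let $Q=\sum_{t\le T/2}|z_{t+1}-z_t|$. Each summand is at most $\eta|(D_tI_t)_z|/(D_tI_t)_y$. By (4)–(7) and Hölder's inequality,
$$\mathbb E[Q;E]\le\frac{CRr}{b\kappa}\le\frac{CRb}r .$$
This constant $C$ does not depend on $C_1$. Take $C_1=\max\{2,60C\}$. With conditional probability at least $1/60$, we then have $Q\le C_1Rb/r=Z$.

On this event, consider $T/4\le t\le T/2$.

- If $r\le100C_1b$, then $|\partial_y\Phi|\ge b\ge r/(100C_1)$.
- Otherwise $Q\le R/100$. Each step has length $\eta$, so $y_t\ge\eta(t-1)-Q\ge R/5$. Since $|z_t|\le Z$, we get $|\partial_z\Phi|=r/C_1$.

There are at least $T/5$ such indices. The initial conditioning costs a factor $1/2$ in probability. ∎

### A.2 Proof of Lemma 5.2

Put $s=N^{-1/q}$ and $X=R/10$. Let $h(0)=0$ and $h'(x)=\min\{s,x_+,(X-x)_+\}$. Then $h\ge0$. On $[X,\infty)$, $h$ is constant and equals $s(X-s)\ge sR/20$.

**Reaching the plateau.** Let $U_t$ be independent Bernoulli variables with mean $\rho=1/(500N)$, and set
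$$\xi_t=(h'(x_t)+s)(U_t/\rho-1).$$
This noise is conditionally centered. Its conditional $p$-th moment is at most $(2s)^p(\rho^{1-p}+1)\le2004$. Moreover $-s\le g_t\le s(2U_t/\rho-1)$, so
$$s\sum_{i<t}\theta^i(1-2U_{t-i}/\rho)\le I_t\le sN .$$

With probability at least $0.99$, we have $U_{t-i}=0$ for all $i<\lceil4N\rceil$. Older terms exist only if $N=1/(1-\theta)$. They then carry at most a fraction $e^{-4}$ of the total weight $\sum_{i<t}\theta^i$. Markov's inequality gives
$$\mathbb P(I_t\le0)\le0.01+2e^{-4}<1/20 .$$

By Markov's inequality again, with probability at least $4/5$, three quarters of the first $\lceil T/5\rceil$ steps go to the right. The iterate then reaches $[X,\infty)$. At its first arrival, $0<I_t\le sN$.

**Stopping.** From that arrival on, use instead the noise $\pm\theta I_{t-1}$, each with probability $1/(2N)$, and zero otherwise. Its $p$-th moment is at most $(sN)^p/N=1$. The iterate stays on the plateau until the first signed draw.

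With probability at least $(1-e^{-1/5})/2$, that draw occurs within $\lceil T/5\rceil$ steps and has the plus sign. It cancels the impulse. The total time is at most $2T/5+2\le0.45T$. ∎

### A.3 Proof of Lemma 5.3

Set $\delta=10^{-4}$. Let $\ell$ be the largest multiple of $12$ not exceeding $\delta\min\{N,1/\eta\}$. Put
$$s=\eta\ell,\qquad W=(\lambda+s)\sqrt n/\delta,\qquad\iota=\min\{s,1/T\}.$$
For large $C_\Lambda$, the hypotheses give $n\ge N\ge10^6$ and $\frac\delta2\min\{1,\eta N\}\le s\le\delta$. They also give
$$W\le\delta^{-1}(1+\Lambda)\,n^{1/p}\le sn.\tag{8}$$

We first build one *episode* in the plane. We prescribe the forces $F_t$, meaning the negative true gradients. We then define positions $X_t$ by running (1)–(2), and afterwards find a function with these gradients.

**Step 1: the forces.** At $t=0$, set $X_0=0$ and $F_0=0$. A noise shock gives $I_0=(W,0)$.

Let $\ell_0=\lfloor n/8\rfloor$. For $1\le t\le\ell_0$, set
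$$F_t=\big(-\theta^t\varsigma\sin(\pi t/\ell_0),\,0\big),\qquad\text{where}\quad\varsigma\sum_{t\le\ell_0}\sin(\pi t/\ell_0)=W-\iota .$$
The sum is at least $\ell_0/2\ge n/32$, so $0<\varsigma\le32s$ by (8). The first impulse coordinate stays positive and ends at $\theta^{\ell_0}\iota$.

Next come $\lfloor n/(4\ell)\rfloor$ cycles of length $\ell$. With $\varphi=2\pi/\ell$, the force at phase $j=1,\dots,\ell$ is
$$F=\theta^js\,\big(\sin\varphi j,\ \ \delta\sin(2\varphi j)\,\mathbf 1_{\{j\le\ell/2\}}\big).$$
If a cycle begins with impulse $(\iota',0)$, where $0<\iota'\le\iota$, then the impulse at phase $j$ is
$$I=\theta^j\big(\iota'+s\Sigma_j,\ \delta s\Sigma'_j\big),\qquad\Sigma_j=\sum_{i\le j}\sin\varphi i,\qquad\Sigma'_j=\sum_{i\le\min\{j,\ell/2\}}\sin2\varphi i .$$
Both partial sums are nonnegative. Also $\Sigma_\ell=0$, and $\Sigma'_j=0$ for $j\ge\ell/2$. So the next cycle begins in the same form.

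The episode ends at a time $t_*\le3n/8$, with $F_{t_*}=0$ and $I_{t_*}=(\theta^{t_*}\iota,0)$. Every step has length $\eta$ and nonnegative coordinates. Since $\ell\le\min\{N,\ell_0\}$ and $s=\eta\ell$, we also have
$$\|F_{t+1}-F_t\|\le C'\eta,\qquad\|F_t\|\le32s\le1,\tag{9}$$
with an absolute constant $C'$.

**Step 2: each cycle gains height.** Write $X_{t+1}-X_t=\eta w_t$. Define $h_0=0$ and $h_{t+1}=h_t-\eta\langle F_t,w_t\rangle$. These heights are nondecreasing during the first $\ell_0$ steps.

Throughout the episode, $v_{t,1}\ge\beta^tW^2/n\ge W^2/(2n)$ and $v_{t,2}\le s^2$. Hence
$$\sqrt{\frac{v_{t,1}+\lambda^2}{v_{t,2}+\lambda^2}}\ge\frac1{\sqrt2\,\delta}.$$
For phases $\ell/12\le j\le\ell/6$, we have $\Sigma'_j\ge\Sigma_j\ge1/2$, so $\iota'+s\Sigma_j\le3s\Sigma'_j$. At these phases,
$$\frac{w_2}{w_1}\ge\frac1{3\sqrt2},\qquad w_1\le\sqrt{\frac{18}{19}}<\frac{49}{50},\qquad F_1\ge\frac s4 .$$

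The gain over one cycle, divided by $\eta$, is
$$-\sum_jF_{j,1}+\sum_jF_{j,1}(1-w_{j,1})-\sum_jF_{j,2}w_{j,2}.$$
The first sum has absolute value at most $s\sum_j(1-\theta^j)\le\delta s\ell$. The third is at most $\delta s\ell$. Every term of the second is nonnegative, because $w_1=1$ whenever $F_1<0$. The phases $\ell/12\le j\le\ell/6$ contribute at least $s\ell/2400$ to it.

Each cycle therefore gains at least $\delta\eta s\ell$. Consequently,
$$h_{t_*}\ge\delta\eta sn/8,\qquad h_t\ge-2\eta s\ell\ge-1\quad\text{for all }t.\tag{10}$$

**Step 3: interpolation.** Extend the data by $X_{-t}=-X_t$, $F_{-t}=-F_t$ and $h_{-t}=h_t$. The path $(X_t)_{|t|\le t_*}$ is nondecreasing in both coordinates and has steps of length $\eta$. Thus
$$\|X_t-X_{t'}\|\ge\eta|t-t'|/\sqrt2 .$$
Each increment $h_{t+1}-h_t$ equals $-\langle F,X_{t+1}-X_t\rangle$, with $F=F_t$ or $F=F_{t+1}$. By (9),
$$\|F_t-F_{t'}\|\le C'\eta|t-t'|,\qquad|h_{t'}-h_t+\langle F_t,X_{t'}-X_t\rangle|\le C'\eta^2|t-t'|^2 .$$
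Lemma 5.4 now gives an admissible $h$ with $h(X_t)=h_t$ and $\nabla h(X_t)=-F_t$. By induction on $t$, a shock $\pm(W,0)$ followed by exact gradients of $h$ reproduces one half of this path.

At time $t_*$, the remaining impulse is $(\zeta,0)$ with $0<|\zeta|\le1/T$. To cancel it, add noise to the first coordinate at that step. The noise equals $\zeta$ with probability $1/(1+\zeta^2)$ and $-1/\zeta$ otherwise. It has mean zero and variance one. With probability at least $1-T^{-2}$, it leaves the iterate at rest.

**Step 4: repetition.** Put $\rho=\min\{1/n,W^{-p}\}$. By (8), $\rho\ge c/n$. Let $\nu=\rho\lfloor T/20\rfloor$ and $J=\lceil\nu/2\rceil$. Then $cT/n\le J\le T/n$.

Take the sum of $J$ copies of $h$ on disjoint coordinate planes. While the iterate is at rest, shock the next unused plane by $\pm(W,0)$, each with probability $\rho/2$. This noise is centered and has $p$-th moment at most one. After a shock, run the episode in that plane. All other planes have zero gradient and zero momentum, so they do not affect the step.

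By the Paley–Zygmund inequality, $\lfloor T/20\rfloor$ trials produce at least $J$ shocks with probability at least $\nu/(4(1+\nu))\ge c$. Independently, all cancellations succeed with probability at least $1-1/T$. The total time is then at most $T/20+3T/8<0.45T$.

By (10), the final height is at least $J\delta\eta sn/8\ge cR\min\{1,\eta N\}$. ∎

### A.4 Proof of Lemma 5.4

We use the following theorem of Azagra, Le Gruyer and Mudarra (2018). Suppose that, for all $x,y\in S$,
$$h(y)\le h(x)+\tfrac12\langle G(x)+G(y),y-x\rangle+\tfrac K4\|x-y\|^2-\tfrac1{4K}\|G(x)-G(y)\|^2 .$$
Let
$$U(x)=\inf_{y\in S}\Big\{h(y)+\langle G(y),x-y\rangle+\tfrac K2\|x-y\|^2\Big\}.$$
Then $f=\operatorname{conv}(U+\frac K2\|\cdot\|^2)-\frac K2\|\cdot\|^2$ is $K$-smooth, with $f=h$ and $\nabla f=G$ on $S$. Here $\operatorname{conv}$ denotes the convex envelope.

Averaging our second hypothesis over $(x,y)$ and $(y,x)$ gives
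$$h(y)-h(x)-\tfrac12\langle G(x)+G(y),y-x\rangle\le M\|x-y\|^2 .$$
Since $M\le\frac{5M}4-\frac M{20}$, the theorem applies with $K=5M$.

Finally, $U\ge u_*:=\inf_S(h-\|G\|^2/(2K))$. If $u_*$ is finite, the function $u_*+\frac K2\|\cdot\|^2$ is convex, so it lies below the envelope. Hence $f\ge u_*$. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 4.8

The function $\mathcal R_d$ is nondecreasing, with $\mathcal R_d(1)=1$ and $\mathcal R_d(ca)\ge c\mathcal R_d(a)$ for $c\le1$. Changing $\lambda$ or $d$ by a constant factor changes it by at most a constant factor.

**Reduction.** It suffices to find a $C_0$-smooth $\Psi$ with $\Psi(x_1)=0$, and admissible noise, for which the following event has probability at least $c$. An initial segment of the run stays in
$$S=\{x:\Psi(x)\ge-100,\ \|\nabla\Psi(x)\|\le100\}$$
and contains $cT$ iterates whose gradient norms have the claimed order.

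Indeed, apply Lemma 5.4 to $(\Psi,\nabla\Psi)$ on $S$. The smoothness and initial gap of the resulting $f$ are bounded in terms of $p$ alone. Use for $f$ the noise sequence generated along the run on $\Psi$. This noise is still admissible, and the two runs agree while they stay in $S$.

Finally, multiply $f$ and the noise by a small constant $\varrho=\varrho(p,\Delta,L,\sigma)$, so that Assumptions 4.1–4.3 hold. The scaled run with parameter $\lambda$ is the unscaled run with parameter $\lambda/\varrho$. We therefore carry out the construction for $\lambda/\varrho$, which affects only constants.

**Extreme step sizes.** Start at the origin, use one coordinate, and add no noise.

- If $R<100$, take $\Psi(x)=-x$.
- If $\eta>\eta_0:=10^{-6}$, take $\Psi(x)=-\frac{\eta_0\eta}{2\pi}\sin(2\pi x/\eta)$. The iterates are $0,\eta,2\eta,\dots$, where $\Psi=0$ and $\Psi'=-\eta_0$.

Both cases give a constant lower bound.

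**The remaining case.** Now $R\ge100$ and $\eta\le\eta_0$, so $T\ge100$. For part (a), use the climb of Lemma 5.2. For part (b), use the higher of the climbs in Lemmas 5.2 and 5.3. If Lemma 5.3 does not apply, then $\min\{1,\eta N\}<C_\Lambda N^{-1/q}$, and Lemma 5.2 suffices.

Let $h$ and $H$ be the function and height of the chosen climb, and set
$$b=\min\Big\{1,\frac{H+4}{4R}\Big\}.$$
Then $b\ge\max\{1/R,N^{-1/q}/80\}$. Moreover, $b\ge c\min\{1,A_0\}$ in part (a), and $b\ge c\min\{1,A\}$ in part (b).

Place the function $\Phi$ of Lemma 5.1 on the remaining coordinates. The dimension hypotheses give $d'\ge d/4$. Let $\Psi=h+\Phi$.

Use no noise at step 1, so that $m_0=g_1=0$. Then run the climb. If it succeeds, start the noise of Lemma 5.1. The coordinates of $\Phi$ are untouched during the climb, and those of $h$ remain at rest afterwards. The two stages fit within $T$ steps. In the second stage, $\Psi\ge H-4bR\ge-4$. Lemma 5.1 now gives the required event. ∎

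### B.2 Proof of Theorem 4.9

The hypotheses give $N=1/(1-\theta)$, $\eta N\le1$, $N/T\le A\le3$ and $1\le B\le3T$. Write
$$G_k=\|\nabla f(x_k)\|,\qquad e_k=m_k-\nabla f(x_k),\qquad u_k=D_km_k,\qquad\Gamma_k=1+f(x_k)-\inf f .$$
Let $P_k=\langle m_k,u_k\rangle/\|u_k\|\ge0$, with $P_k=0$ if $m_k=0$. Smoothness gives $G_k^2\le2L\Gamma_k$ and
$$\eta P_k\le\Gamma_k-\Gamma_{k+1}+\eta\|e_k\|+L\eta^2/2.\tag{11}$$
Unrolling the momentum gives
$$\|e_k\|\le L\eta N+\theta^k\|\xi_1\|+\frac1N\Big\|\sum_{j\le k}\theta^{k-j}\xi_j\Big\|.\tag{12}$$
By (3), $\frac1T\sum_k\mathbb E\|e_k\|\le CA$. Summing (11), we obtain
$$\frac1T\sum_k\mathbb EP_k\le CA,\qquad\mathbb E\max_{k\le T+1}\Gamma_k\le CB.\tag{13}$$

**Part (a).** Here $n=1/(1-\beta)\le N$.

*Decoupling.* Let $\omega\ge0$ be a $C$-Lipschitz function, and write $\omega_k=\omega(x_k)$. Suppose that $Y\ge0$ and $\mathbb E[Y\mid\mathcal F_{j-1}]\le y$, where $j\le k$ and $y$ is deterministic. Since $\omega_j$ is $\mathcal F_{j-1}$-measurable and $|\omega_k-\omega_j|\le C\eta(k-j)$,
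$$\mathbb E[\omega_kY]\le y\,\big(\mathbb E\omega_k+2C\eta(k-j)\big).\tag{14}$$

Split the last sum in (12) into blocks of $\lceil N\rceil$ consecutive lags, numbered $i=0,1,\dots$. Given the history before block $i$, inequality (3) bounds its expected contribution by $Ce^{-i}N^{-1/q}$. Apply (14) to each block and to $\xi_1$, using $k\theta^k\le N$. This gives
$$\mathbb E[\omega_k\|e_k\|]\le C(A+\theta^k)(1+\mathbb E\omega_k).\tag{15}$$

Next let $Z_k=(\frac1n\sum_{j\le k}\beta^{k-j}\|\xi_j\|^2)^{1/2}$, and use blocks of $\lceil n\rceil$ lags. The $\ell_2$ norm is at most the $\ell_p$ norm, so block $i$ contributes at most $Ce^{-i/2}V$ in conditional expectation. Applying (14) with $\omega=\|\nabla f\|$ gives
$$\mathbb E[G_kZ_k]\le C_2V(\mathbb EG_k+\eta n).\tag{16}$$

*A weighted descent inequality.* From now on, take $\omega_k=\Gamma_k^{1/4}\ge1$. The function $\sqrt{1+f-\inf f}$ is $\sqrt{L/2}$-Lipschitz. Hence $\omega$ is Lipschitz, and
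$$|\omega_k-\omega_{k+1}|\,|\Gamma_k-\Gamma_{k+1}|\le C\eta^2(\omega_k+\omega_{k+1}).$$
By convexity, $\omega_{k+1}(\Gamma_k-\Gamma_{k+1})\le\frac45(\Gamma_k^{5/4}-\Gamma_{k+1}^{5/4})$. Multiply (11) by $\omega_k$ and sum over $k$. Using (13) and (15), we find
$$\frac1T\sum_k\mathbb E[\omega_kP_k]\le CAB^{1/4}.\tag{17}$$

*Conclusion.* Let $S_k$ be the largest entry of $\sqrt{v_k+\lambda^2}$. We have $\|m_k\|^2\le S_k\langle m_k,u_k\rangle$ and $\lambda\|u_k\|^2\le\langle m_k,u_k\rangle$. Thus $\|m_k\|\le P_k\sqrt{S_k/\lambda}$. The triangle inequality gives
$$S_k\le\lambda+Z_k+G_k+C\eta n\le\lambda+Z_k+C\omega_k^2 .$$
On the event $Z_k\le2C_2V$, it follows that
$$G_k\le\|e_k\|+CP_k\frac{\sqrt{\lambda+V}+\omega_k}{\sqrt\lambda}.$$
On the complement, (16) gives $\mathbb E[G_k;Z_k>2C_2V]\le\frac12(\mathbb EG_k+\eta n)$. Each $G_k$ is bounded, so we may absorb $\frac12\mathbb EG_k$. Averaging over $k$ and using (13) and (17) proves (a).

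**Part (b).** Let $S=(\lambda^2+\frac1T\sum_k\|g_k\|^2)^{1/2}$ and $k_0=\lceil N\log T\rceil$. In each coordinate, use $1-a/a'\le\log(a'/a)$ for consecutive values $a\le a'$ of $v+\lambda^2$. This gives
$$\sum_{j\le T}\|D_jg_j\|^2\le2Td\log(S/\lambda).$$
The entries of $D_k$ are nonincreasing, and $\theta^k\le1/T$ for $k>k_0$. Therefore
$$\sum_{k_0<k\le T}\|u_k\|\le2\sum_{j\le T}\|D_jg_j\|\le2T\sqrt{2d\log(S/\lambda)}.$$

By (13) and the comparison of $\ell_2$ and $\ell_p$ norms,
$$\|S\|_{L^p}\le\lambda+C\sqrt B+\sigma V\le C(V+\sqrt B).$$
In particular, $\mathbb ES/\lambda\le CT$. Markov's inequality then shows that $\log(S/\lambda)-\log(CT)$ has an exponential upper tail. Hence $\|\sqrt{\log(S/\lambda)}\|_{L^q}\le C\sqrt{\log T}$.

Now use $\|m_k\|^2\le SP_k\|u_k\|$. The Cauchy–Schwarz and Hölder inequalities give
$$\frac1T\sum_{k_0<k\le T}\mathbb E\|m_k\|\le C\sqrt{A(V+\sqrt B)}\,(d\log T)^{1/4}.$$
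By (13), the indices $k\le k_0$ contribute at most $C\sqrt B\min\{1,k_0/T\}$ to the average gradient norm. This is at most $C\sqrt{Bk_0/T}\le C\sqrt{A\log T}$. The errors $e_k$ contribute at most $CA\le C\sqrt A$. Adding the three terms proves (b). ∎

### B.3 Proof of Theorem 4.4

Put
$$N_*=T^{\frac p{3p-2}},\qquad A_*=N_*^{-1/q}=\sqrt{N_*/T}=T^{-\frac{p-1}{3p-2}},\qquad V_*=N_*^{\frac1p-\frac12}.$$
Every tuning satisfies
$$A\ge N^{-1/q}+2\sqrt{N/T}\ge A_*.\tag{18}$$
The tuning
$$\theta=1-1/N_*,\qquad\eta=(N_*T)^{-1/2}\tag{19}$$
has $A=3A_*$ and $B=3$, and it satisfies $1/T\le\eta\le1-\theta$. The choice $\eta=1/T$ always gives $\mathcal E_\infty\le\sqrt{2L\Delta}+L$.

**Fixed $\epsilon$.** Apply Theorem 4.8(b) with $\Lambda=\sqrt\epsilon$, and let $d\to\infty$. This gives $\mathcal E_\infty\ge c\min\{1,A\sqrt V\}$. Since $n\ge N$, (18) yields
$$A\sqrt V\ge N^{\frac{6-5p}{4p}}+N^{\frac{p+2}{4p}}\,T^{-1/2}.$$
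For $p\le6/5$, the first term is at least one, and the choice $\eta=1/T$ matches this bound.

For $p>6/5$, the first term decreases in $N$ and the second increases. At $N=N_*$, both equal $T^{-\frac{5p-6}{4(3p-2)}}$, which proves the lower bound. Theorem 4.9(a), with (19) and $\beta=\theta$, gives the matching upper bound.

**Varying $\epsilon$.** The stated condition on $\epsilon$ is $\lambda=\Omega(V_*)$. If it holds, Theorem 4.9(a) with (19) and $\beta=\theta$ gives $\mathcal E_\infty=\mathcal O(A_*)$.

Conversely, suppose that some tunings give $\mathcal E_\infty\le CA_*$ for all large $T$. Theorem 4.8(a) gives $N^{-1/q}\le CA_*$. Hence $n\ge N\ge cN_*$, and so $V\ge cV_*$. If $\lambda\ge V$, we are done. Otherwise, Theorem 4.8(b) with $\Lambda=1$ and (18) give
$$\min\{1,A_*\sqrt{V/\lambda}\}\le CA_* .$$
For large $T$, this forces $\lambda\ge cV\ge cV_*$. ∎

### B.4 Proof of Theorem 4.6

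Here $n=T$, $V=T^{\frac1p-\frac12}$ and $\lambda=\sqrt{\epsilon/T}$. Theorem 4.8(b) applies to every tuning and every $d\ge4$. With (18), it gives
$$\mathcal E_d\ge c\min\Big\{1,\ A_*\sqrt{V/\lambda},\ d^{1/4}\sqrt{A_*V}\Big\}.$$
The second entry equals $\epsilon^{-1/4}T^{\frac1{2p}-\frac{p-1}{3p-2}}$. It is at least $\epsilon^{-1/4}$, because $\frac1{2p}\ge\frac14\ge\frac{p-1}{3p-2}$. Also
$$\sqrt{A_*V}=T^{-\frac{5p^2-10p+4}{4p(3p-2)}},$$
which proves the lower bound. For the upper bound, take the better of $\eta=1/T$ and the tuning (19), and apply Theorem 4.9(b) to the latter. ∎
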